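# Strategic information disclosure with private preferences and a biased platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can show a user only part of its content, and the user can describe its private preference only through one of $n$ messages. Vasconcelos and Câmara proved that this game has a partition equilibrium when there are two independent symmetric sources and the agents share a loss function. We prove two existence theorems that hold for every $n$ and do not require a common loss. In both, the sources have finite variances and are independent of the preference, which has a density on a convex support.

The first theorem covers two sources with an arbitrary joint density and a full-support prior. If the platform's relative weight on the first source is strictly increasing in the user's, there is a pure equilibrium with $n$ intervals. The second covers any even number of sources with a sign-symmetric, full-support density and a full-dimensional prior. If the platform's weights come from an orientation-preserving linear map of the cone of preferences into itself, there is a pure equilibrium with $n$ convex cells and $n$ different weighted-quadratic disclosure rules. For every odd number $d\ge3$ of sources, we give an example in which an arbitrarily small bias of this kind makes messages useless in all weighted-quadratic equilibria.

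## I. Introduction

Content platforms ask their users for coarse feedback and use the answers to decide what to display. They also have objectives of their own, since some topics bring more revenue than others. A user who anticipates this will choose its feedback strategically. This paper asks whether an entire feedback alphabet can still be used in equilibrium.

Vasconcelos and Câmara [1] modeled the interaction as a game, building on the scheduling problem of [2]. The platform observes two random variables and discloses one. The user estimates both, and privately knows how much each error matters. The main result of [1] is an equilibrium in which the user reports one of $n$ intervals and the platform discloses the larger weighted squared deviation from the mean.

That proof rests on two features of the model. Independence and symmetry ensure that the platform's choice does not shift the conditional mean of the hidden source. The common loss ensures that a planner's solution is an equilibrium. Without the first feature, the estimator and the disclosure rule must be found together, a problem studied numerically in [3]. Without the second, one needs a fixed-point argument that excludes solutions in which messages merge or go unused.

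We extend the theorem of [1] as follows.

- **Two sources (Theorem 2).** We remove independence, symmetry and full support of the sources, and allow any strictly increasing distortion of the user's relative weight. An equilibrium with $n$ intervals always exists. Its messages give the user $n$ different loss functions if the sources are independent with full support, or are nondegenerate jointly Gaussian. With a common loss, this can be achieved for every joint density, by an equilibrium that is optimal among all policies.
- **Many sources (Theorem 3).** The platform discloses $k$ of $d$ sign-symmetric sources with full support. Its weights are $B\theta$, where $B$ maps the cone of preferences into itself. If $\det(-B)>0$ on the span of the preferences, a weighted-quadratic equilibrium with $n$ different rules exists for every $n$. The theorem of [1] corresponds to $d=2$, $k=1$, $B=I$.
- **The sign condition cannot be dropped (Theorem 4).** For odd $d$, the conclusion can fail for all $n\ge2$ with $B$ arbitrarily close to $I$.

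In the cheap-talk model of Crawford and Sobel [4], a bias bounds the number of equilibrium messages. Gordon [5] used monotone fixed points to obtain one-dimensional equilibria of every size when the sender's ideal actions cover the receiver's. Our lattice argument follows his idea. Here the action is itself an equilibrium of a disclosure game, and it need not vary continuously with beliefs. For multidimensional cheap talk, Levy and Razin [6] found limits to communication, while Chakraborty and Harbaugh [7] gave a topological existence argument for state-independent sender preferences.

Common-interest partitions are well understood as quantizers [8]–[10], and Lemma 3 adapts that reasoning. The compactness step in Proposition 1 is standard in Bayesian games and teams [11]–[13]. Lemma 5 is related to the nondegeneracy of Lloyd's algorithm [14], but works without a decreasing energy.

Section II describes the model. Section III contains the structural and existence results. Section IV gives a numerical example, and Section V lists the questions left open.

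## II. Problem setup

The platform observes $X=(X_1,\dots,X_d)$, $d\ge2$, with joint density $f$, means $\mu_i$ and finite variances. Let $\Delta$ be the probability simplex in $\mathbb R^d$.

The user, or receiver, observes a preference $\Theta$ independent of $X$. Its support is a compact convex set $K\subset\Delta$ that has more than one point and contains a vector with positive entries. We assume that $\Theta$ has a density on the affine hull of $K$. Interiors and boundaries are relative to this hull. Every vector in the interior $K^\circ$ has positive entries.

When $d=2$ and $K=\Delta$, we identify $(\theta,1-\theta)$ with $\theta\in[0,1]$, and likewise for weights.

### A. Communication constraints

The user sends one message from $[n]=\{1,\dots,n\}$. The platform discloses exactly $k$ sources, where $1\le k<d$.

### B. Game sequence

The user first sends $m=\psi(\theta)$. The platform then chooses a set $S=\gamma(m,x)$ of size $k$ and transmits $y=(S,x_S)$. Finally, the user forms $\hat x=\eta(y,m)$, with $\hat x_S=x_S$. All policies are Borel functions.

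A *scheme* $\sigma$ is a disclosure rule together with an estimator. Thus message $m$ selects the scheme $\sigma_m=(\gamma(m,\cdot),\eta(\cdot,m))$. The *error vector* of a scheme has entries
$$D_i(\sigma)=\mathbf E\big[(X_i-\hat X_i)^2\big].$$

### C. Agents' loss functions

The losses of the receiver and the platform are, respectively,
$$\sum_i\theta_i(x_i-\hat x_i)^2\qquad\text{and}\qquad\sum_i\beta_i(\theta)(x_i-\hat x_i)^2,$$
where $\beta:K\to\mathbb R_+^d\setminus\{0\}$ is bounded and Borel. The agents are *aligned* if $\beta$ is the identity, as in [1].

### D. Solution concept

**Definition 1.** A triplet $(\psi,\gamma,\eta)$ is an *$n$-message Bayesian Nash equilibrium* (BNE) if every message has positive probability and:

1. for every $\theta\in K$, the message $\psi(\theta)$ minimizes the receiver's expected loss;
2. for every $m$ and $x$, the set $\gamma(m,x)$ minimizes the platform's expected loss;
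3. the estimate is almost surely the conditional mean of $X$ given the message and the signal.

The equilibrium is *nonredundant* if the $n$ functions $\theta\mapsto\theta\cdot D(\sigma_m)$ on $K$ are distinct.

**Definition 2.** For $w\in\Delta$, a scheme $(\gamma,\eta)$ is *$w$-consistent* if $\eta$ is almost surely the conditional mean of $X$ given the signal, and
$$\gamma(x)\in\operatorname*{arg\,min}_{|S|=k}\ \sum_{i\notin S}w_i\big(x_i-\eta_i(S,x_S)\big)^2\quad\text{for every }x.\tag{1}$$

The *weighted-quadratic disclosure* (WQD) scheme with weight $w$ discloses the $k$ sources with the largest $w_i(x_i-\mu_i)^2$, breaking ties by index. It estimates the other sources by their means.

**Remark 1.** The general form (1) is needed for asymmetric sources. Suppose a WQD scheme with positive weights is consistent for two independent sources with full support. Then $\int_{-t}^t z f_{X_i}(\mu_i+z)\,dz=0$ for all $t>0$. Differentiating in $t$ shows that both densities are symmetric.

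## III. Main Result

We first assign to each weight $w$ a consistent scheme, in such a way that the user of type $w$ likes this scheme best among those assigned. We then find weights that are confirmed by the user's choices.

**Definition 3.** A *menu* consists of $w$-consistent schemes $\sigma(w)$, $w\in K^\circ$, and a continuous concave function $V$ on $K$, such that $D(w):=D(\sigma(w))$ satisfies
$$\theta\cdot D(w)\ge V(\theta)\quad(\theta\in K),\qquad w\cdot D(w)=V(w).\tag{2}$$

For two sources, write $u(x_2)$ for the estimate of a hidden $X_1$ and $v(x_1)$ for the estimate of a hidden $X_2$. Define
$$V(w)=\inf_\sigma\big\{wD_1(\sigma)+(1-w)D_2(\sigma)\big\},\tag{3}$$
where the infimum is over all schemes with finite errors. This function is concave, and
$$0\le V(w)\le\min\{w\operatorname{Var}X_1,\ (1-w)\operatorname{Var}X_2\}.$$
Hence it is continuous on $[0,1]$ and vanishes at both ends.

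**Proposition 1.** Let $d=2$ and $0<w<1$. The infimum in (3) is attained. Every optimal scheme is $w$-consistent after its disclosure rule is changed on a null set. It also satisfies $D_1,D_2>0$ and $\mathbf P(S=\{i\}\mid X_i)>0$ almost surely for $i=1,2$.

*Proof.* For $a\in\overline{\mathbb R}^2$, where $\overline{\mathbb R}=[-\infty,\infty]$, put
$$c(x,a)=\min\{w(x_1-a_1)^2,\ (1-w)(x_2-a_2)^2\}.$$
Then $V(w)=\inf_{u,v}\mathbf E\,c(X,u(X_2),v(X_1))$. Take a minimizing sequence $(u_j,v_j)$. Along a subsequence, the kernels $\delta_{u_j(\cdot)}$ and $\delta_{v_j(\cdot)}$ converge weak-* in the dual of $L^1(\mathbb R;C(\overline{\mathbb R}))$ to probability kernels $\nu^1$ and $\nu^2$. Therefore
$$\int h(x,u_j(x_2),v_j(x_1))\,dx\longrightarrow\iiint h(x,a)\,\nu^1_{x_2}(da_1)\,\nu^2_{x_1}(da_2)\,dx$$
whenever $h=h_1(x_1)h_2(x_2)g_1(a_1)g_2(a_2)$ with $h_i$ integrable and $g_i$ continuous. Such products span a dense subspace of $L^1(\mathbb R^2;C(\overline{\mathbb R}^2))$, so the convergence holds on that whole space.

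Take $h=f\min\{c,N\}$ and let $N\to\infty$. The randomized estimators $\nu^1,\nu^2$ have cost at most $V(w)$. Realize them as Borel functions of the observations and of two independent uniform variables. By Fubini's theorem, some values of these variables give deterministic $u,v$ with cost at most $V(w)$. Replacing infinite values by zero cannot increase $c$. This proves attainment.

In an optimal scheme, (1) holds almost surely and the estimator is almost surely the conditional mean, since otherwise the cost could be lowered. A change on a null set makes (1) hold everywhere.

Because $X$ has a density, $X_2\ne v(X_1)$ and $X_1\ne u(X_2)$ almost surely. Suppose that source 2 is almost never disclosed on an event $\{X_2\in A\}$ of positive probability. For some rational $q$, the event
$$\{X_2\in A,\ \ w(X_1-q)^2<(1-w)(X_2-v(X_1))^2\}$$
has positive probability. Setting $u=q$ on $A$ and applying (1) then lowers the cost, a contradiction. The same argument applies to source 1. In particular, each source is hidden with positive probability, so $D_1,D_2>0$. ∎

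It follows that $V$ is not affine on any interval $[0,\delta]$. Otherwise the loss of a scheme optimal at $\delta/2$ would agree with $V$ on that interval, giving $D_2=V(0)=0$.

For many sources we use the following condition, which allows dependence.

**(S)** The density $f$ has full support and is invariant under each reflection $x_i\mapsto2\mu_i-x_i$.

**Proposition 2.** Under (S), the WQD schemes form a menu with
$$V(\theta)=\mathbf E\min_{|S|=k}\sum_{i\notin S}\theta_i(X_i-\mu_i)^2.$$
The map $D$ is bounded and continuous on $K^\circ$, and
$$\theta\cdot D(w)>V(\theta)\qquad(w\in K^\circ,\ \theta\in K,\ \theta\ne w).\tag{4}$$

*Proof.* Reflecting a hidden coordinate changes neither the law of $X$ nor the signal. Its conditional mean is therefore $\mu_i$, and consistency and (2) follow. Ties have probability zero for $w\in K^\circ$. Dominated convergence gives the continuity of $D$ and $V$, and $D_i\le\operatorname{Var}X_i$.

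Put $Z_i=(X_i-\mu_i)^2$. If $\theta\ne w$, choose $i,j$ with $\theta_i/w_i>\theta_j/w_j$. On a nonempty open set of realizations, $w_jZ_j$ has rank $k$ among the weighted squares, $w_iZ_i$ has rank $k+1$, and $\theta_iZ_i>\theta_jZ_j$. Disclosing $i$ in place of $j$ on this set strictly helps type $\theta$, which proves (4). ∎

### A. Geometry of the Expected Loss Function

In this subsection $d=2$, $K=\Delta$, and $V$ is given by (3). We select an optimal consistent scheme $\sigma(w)$ for each $w\in(0,1)$, subject to one rule. If $[a,a']$ is a maximal nondegenerate interval on which $V$ is affine, we use the scheme of its midpoint throughout $[a,a')$, adjusted on null sets as in Proposition 1. This gives a menu.

As auxiliary endpoint values, set $D(0)=(\operatorname{Var}X_1,0)$ and $D(1)=(0,\operatorname{Var}X_2)$. For every $w\in[0,1]$, the line
$$L(w\mid\theta)=\theta D_1(w)+(1-\theta)D_2(w)$$
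lies above $V$ and touches it at $\theta=w$. Its slope $s(w)$ is therefore nonincreasing in $w$, and lines with equal slopes coincide.

For $w\le w'$, let $\tau(w,w')$ be the crossing point of the two lines, or $(w+w')/2$ if they coincide. In both cases $\tau(w,w')\in[w,w']$ and
$$L(w\mid\theta)-L(w'\mid\theta)=\big(s(w)-s(w')\big)\big(\theta-\tau(w,w')\big).\tag{5}$$

**Lemma 1.** The function $\tau$ is nondecreasing in each argument. If $w<w'$, then $w<\tau(w,w')<1$.

*Proof.* Let $a\le b\le c$. If $s(a)>s(c)$, adding two instances of (5) shows that $\tau(a,c)$ is a convex combination of $\tau(a,b)$ and $\tau(b,c)$. Since $\tau(a,b)\le b\le\tau(b,c)$, we obtain
$$\tau(a,b)\le\tau(a,c)\le\tau(b,c).$$
If $s(a)=s(c)$, all three values are midpoints and the same inequalities hold. This proves monotonicity.

The strict bounds are clear when the lines coincide, so suppose they differ. If they cross at $w$, then $L(w'\mid\cdot)$ touches $V$ at both $w$ and $w'$. Thus $V$ is affine on $[w,w']$, which forces $w>0$. The selection rule then makes the lines coincide, a contradiction. If they cross at $1$, then $w'=1$ and $D_1(w)=0$, which is also impossible. ∎

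The next condition ensures that different weights lead to different lines.

**(R)** Both marginals have full support, and their product is absolutely continuous with respect to the law of $X$. Moreover, there are constants $a_1,a_2,C$ with $a_1a_2\ne1$ such that, almost surely,
$$\mathbf E[(X_1-a_1X_2)^2\mid X_2]\le C,\qquad\mathbf E[(X_2-a_2X_1)^2\mid X_1]\le C.$$

Independent sources with full support satisfy (R) with $a_1=a_2=0$. Nondegenerate Gaussian pairs satisfy it with their regression coefficients.

**Lemma 2.** Under (R), no scheme is optimal in (3) for two weights $0<w<w'<1$.

*Proof.* Suppose that such a scheme has estimators $u,v$. Let $\Gamma_1$ and $\Gamma_2$ be the supports of $(X_1,v(X_1))$ and $(u(X_2),X_2)$. Put $\rho=\sqrt{w/(1-w)}$ and $\rho'=\sqrt{w'/(1-w')}$, and consider the open cone
$$\mathcal C=\{z\in\mathbb R^2:\rho|z_1|<|z_2|<\rho'|z_1|\}.$$
If $(x_1,v(x_1))-(u(x_2),x_2)\in\mathcal C$, the two weights strictly prefer different disclosures. This event is therefore null, also under the product of the marginals. Since $\mathcal C$ is open,
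$$(\Gamma_1-\Gamma_2)\cap\mathcal C=\varnothing.\tag{6}$$

Let $\ell_1=\{(t,a_2t):t\in\mathbb R\}$ and $\ell_2=\{(a_1t,t):t\in\mathbb R\}$. These lines are distinct. Optimality at $w$ gives
$$\mathbf E[c(X,u(X_2),v(X_1))\mid X_2]\le C,$$
since otherwise we could replace $u(x_2)$ by $a_1x_2$ where this fails. The integrand is at least $\min\{w,1-w\}\operatorname{dist}(X,\Gamma_1\cup\Gamma_2)^2$. By (R) and the triangle inequality, a dense subset of $\ell_2$, and hence all of it, lies within a fixed distance $R$ of $\Gamma_1\cup\Gamma_2$. The same holds for $\ell_1$.

Let $N_i$ be the closed $R$-neighborhood of $\Gamma_i$. By (6),

$(\ast)$ if $P_j\in N_1$, $Q_j\in N_2$ and $t_j\to\infty$, then $(P_j-Q_j)/t_j$ cannot converge to a point of $\mathcal C$.

Fix $e\in\mathcal C$ parallel to neither line. A line parallel to $e$ that misses the origin meets $\ell_1$ and $\ell_2$ at nonzero points $p_1,p_2$ with $p_1-p_2\in\mathcal C$. Since $N_1\cup N_2$ covers both lines, $(\ast)$ shows that neither $tp_1$ nor $tp_2$ belongs to $N_1\cap N_2$ for large $t$. By connectedness, the tail of each of these two rays lies in a single $N_i$. By $(\ast)$, the index $i$ is the same for both rays. Call it the *label* of their side of the line $\mathbb Re$.

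Let $p=\lim P_j/|P_j|$, where $P_j\in\Gamma_i$ and $|P_j|\to\infty$, and suppose that $p$ is not parallel to $e$. The line $p+\mathbb Re$ meets $\ell_1\cup\ell_2$ at a point other than $p$. Applying $(\ast)$ with $t_j=|P_j|$ shows that the side containing $p$ has label $i$.

By full support, $\Gamma_1$ has such limit directions $p^+,p^-$ with nonnegative and nonpositive first coordinate, respectively. Likewise, $\Gamma_2$ has limit directions $q^+,q^-$ with nonnegative and nonpositive second coordinate. Choose $\lambda\in(\rho,\rho')$ so that neither of $(1,\pm\lambda)$ is parallel to any of these four vectors or to $\ell_1,\ell_2$.

Each of the lines $\mathbb R(1,\pm\lambda)$ separates both $p^\pm$ from both $q^\pm$. Hence $p^+,p^-$ lie in one open sector cut out by these lines, and $q^+,q^-$ lie in the opposite sector. The signs of $p^\pm$ force these to be the top and bottom sectors. The signs of $q^\pm$ force them to be the left and right sectors. This is a contradiction. ∎

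### B. Structural Results

**Theorem 1 (Structure).** Suppose that every cell $C_m=\psi^{-1}(m)$ has positive probability. The triplet $(\psi,\gamma,\eta)$ is a BNE if and only if:

- **C1.** $\theta\cdot D(\sigma_m)\le\theta\cdot D(\sigma_l)$ for all $m,l$ and all $\theta\in C_m$.
- **C2.** Each $\sigma_m$ is $w_m$-consistent, where
$$w_m=\frac{\mathbf E[\beta(\Theta)\mid\Theta\in C_m]}{\mathbf 1\cdot\mathbf E[\beta(\Theta)\mid\Theta\in C_m]}.$$

In a nonredundant BNE, each cell is convex up to a null set.

*Proof.* By independence, type $\theta$ expects the loss $\theta\cdot D(\sigma_m)$ from message $m$. Thus C1 is condition 1 of Definition 1. Again by independence, the platform's expected loss given $m$ and $x$ is a positive multiple of the sum in (1) with $w=w_m$. Thus C2 is equivalent to conditions 2 and 3.

In a nonredundant BNE, ties in C1 occur only on finitely many hyperplanes. Outside them, each cell is an intersection of $K$ with half-spaces. ∎

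We next record the planner's argument in a form that applies to both menus.

**Lemma 3.** Suppose the agents are aligned. Consider a menu whose function $V$ is not a minimum of finitely many affine functions. For every $n$, there is a nonredundant $n$-message BNE using schemes from this menu. It minimizes the ex ante loss among all triplets whose schemes satisfy $\theta\cdot D(\sigma_m)\ge V(\theta)$ on $K^\circ$.

*Proof.* For a measurable partition $(C_1,\dots,C_n)$, put $c_m=\mathbf E[\Theta\mid\Theta\in C_m]\in K^\circ$ and
$$F=\sum_m\mathbf P(\Theta\in C_m)V(c_m),$$
omitting null cells. The quantity $F$ is a continuous function of $\big(\mathbf E[\Theta\mathbf 1_{C_m}(\Theta)]\big)_m$. These tuples form a compact set by the Dvoretzky–Wald–Wolfowitz theorem for atomless measures [15]. Hence $F$ attains a minimum $F^\star$.

Every triplet described in the statement has loss at least $F^\star$. In particular,
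$$\mathbf E\min_m\Theta\cdot D(z_m)\ge F^\star\tag{7}$$
for any list of at most $n$ points $z_m\in K^\circ$.

Take a minimizing partition and use $\sigma(c_m)$ on each nonnull cell. The loss is $F^\star$, so (7) shows that almost every type receives its best scheme from this list. Suppose the list gives fewer than $n$ distinct affine functions. Their minimum exceeds $V$ at some $z\in K^\circ$. Adding $\sigma(z)$ strictly helps all types near $z$, contradicting (7).

Thus all cells are nonnull and their loss functions are distinct. After reassigning a null set of types, C1 and C2 hold. ∎

### C. Existence Result for Two Sources

**Theorem 2 (Existence for two sources).** Let $d=2$ and $K=\Delta$, and let $X$ have any joint density with finite variances. Suppose that $b=\beta_1/(\beta_1+\beta_2)$ is strictly increasing on $[0,1]$. For every $n$, there is an $n$-message BNE with thresholds and weights
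$$0=t_0<t_1<\dots<t_n=1,\qquad0<w_1<\dots<w_n<1,$$
in which $\psi=m$ on $(t_{m-1},t_m)$ and $\sigma_m$ attains (3) at $w_m$. Moreover:

(i) under (R), this BNE is nonredundant;

(ii) if the agents are aligned, then even without (R) it can be chosen nonredundant and ex ante optimal among all triplets $(\psi,\gamma,\eta)$.

*Proof.* For $n=1$, use Proposition 1 with the weight given by C2. Assume $n\ge2$. Define $W(a,a)=b(a)$ and, for $a<a'$,
$$W(a,a')=\frac{\mathbf E[\beta_1(\Theta)\mathbf 1(a<\Theta<a')]}{\mathbf E[(\beta_1+\beta_2)(\Theta)\mathbf 1(a<\Theta<a')]}.$$
This is the average of $b$ over $(a,a')$ under a fixed atomless measure with full support. Hence $W$ is nondecreasing in both arguments, and $b(a)<W(a,a')<b(a')$ when $a<a'$.

The vectors $0=t_0\le t_1\le\dots\le t_n=1$ form a complete lattice. For such a vector, set $w_m=W(t_{m-1},t_m)$ and replace each interior threshold $t_m$ by $\tau(w_m,w_{m+1})$. By Lemma 1, this defines an order-preserving map of the lattice into itself. By Tarski's theorem [16], which requires no continuity, it has a fixed point $t$. At that point $t_{m-1}\le w_m\le t_m$ for all $m$.

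We show that no cell is degenerate. If $m<n$ and $t_m<t_{m+1}$, then $w_m\le b(t_m)<w_{m+1}$. Lemma 1 gives
$$t_m=\tau(w_m,w_{m+1})>w_m\ge t_{m-1}.$$
Thus the nondegenerate cells are exactly the first $q$ cells for some $q\ge1$, and $t_q=1$. If $q<n$, then $w_q<b(1)=w_{q+1}$, so Lemma 1 gives $t_q<1$. Therefore $q=n$. The strict inequalities for the weights follow from those for $W$.

Use $\sigma(w_m)$ after message $m$, so that C2 holds. By (5), a type $\theta\le t_m$ weakly prefers $m$ to $m+1$, and a type $\theta\ge t_m$ weakly prefers $m+1$ to $m$. Chaining these comparisons gives C1, with threshold types assigned to either adjacent cell.

Part (i) follows from Lemma 2. For (ii), recall that $V$ is not affine near zero, so Lemma 3 applies. By (3), its comparison class contains all triplets. The resulting cells are intervals, and their conditional means are the weights. ∎

### D. Existence Result for Many Sources

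Assume (S) and use the menu of Proposition 2. Let $E$ be the linear span of $K$ and $r=\dim E$, so that $K$ has dimension $r-1$. We consider linear biases.

**(B)** We have $\beta(\theta)=B\theta$, where $B:E\to E$ is linear and invertible and maps the cone generated by $K$ into itself.

For $K=\Delta$, this allows every invertible nonnegative matrix. A positive diagonal matrix describes source-specific revenues. The map $B\theta=(1-\lambda)\theta+\lambda\theta_0$, with $\theta_0\in\Delta$ and $0\le\lambda<1$, describes a platform with its own preference $\theta_0$.

Under (B), the normalized map
$$\bar B(\theta)=\frac{B\theta}{\mathbf 1\cdot B\theta}$$
is a smooth injection of $K$ into itself. Its Jacobian determinant is $\det B/(\mathbf 1\cdot B\theta)^r$, so it maps $K^\circ$ into $K^\circ$.

Let $U$ be the set of tuples $\bar w=(w_1,\dots,w_n)$ of distinct points of $K^\circ$. Define
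$$C_m(\bar w)=\{\theta\in K:\theta\cdot D(w_m)\le\theta\cdot D(w_l)\text{ for all }l\},$$
$$c_m(\bar w)=\mathbf E[\Theta\mid\Theta\in C_m(\bar w)],\qquad T(\bar w)=\big(\bar B(c_m(\bar w))\big)_{m\in[n]}.$$

**Lemma 4.** The map $T:U\to U$ is well defined and continuous. It is homotopic to $\bar w\mapsto(\bar B(w_m))_m$.

*Proof.* By (4), the convex set $C_m(\bar w)$ contains a neighborhood of $w_m$, and different cells meet only within a hyperplane. Hence the cells have positive probability and disjoint interiors. Since $\Theta$ has a density, each centroid $c_m$ is interior to its cell. The centroids are therefore distinct, and $T(\bar w)\in U$. Continuity follows from that of $D$ by dominated convergence.

For $0\le s\le1$, the point $(1-s)w_m+sc_m(\bar w)$ stays in the interior of $C_m(\bar w)$. These $n$ points remain distinct, and applying $\bar B$ gives the homotopy. ∎

The set $U$ is not compact, because weights can collide or approach $\partial K$. The next lemma shows that $n$ rounds of best responses prevent both, uniformly over the starting point.

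**Lemma 5.** The set $T^n(U)$ has compact closure in $U$.

*Proof.* Consider a sequence $\bar w^j\in U$ converging to $(z_1,\dots,z_n)\in K^n$. Put two messages in the same *class* if their limits are equal or if both limits lie on $\partial K$. Let $q$ be the number of classes. We claim that, along a subsequence, $T(\bar w^j)$ converges, that it has at least $q+1$ classes if $q<n$, and that its limit belongs to $U$ if $q=n$.

Pass to a subsequence on which $D(w^j_m)\to D_m^*$ and $c_m(\bar w^j)\to c_m^*$, and on which $C_m(\bar w^j)$ converges in the Hausdorff metric to a compact convex set $C_m^*$. By (2), the affine function $\theta\cdot D_m^*$ lies above $V$ and touches it at $z_m$.

If $l$ and $m$ belong to different classes, then
$$z_m\cdot D_l^*>V(z_m)=z_m\cdot D_m^*.\tag{8}$$
Indeed, equality would make $V$ affine on the nondegenerate segment $[z_l,z_m]$. Its midpoint $z$ belongs to $K^\circ$. The function $\theta\cdot D(z)$ would then agree with $V$ on the whole segment, contrary to (4).

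By (8), a fixed neighborhood of $z_m$ in $K$ is covered, for all large $j$, by the cells of the class of $m$. The limits of those cells also cover it. Thus every class contains a message $i$ for which $C_i^*$ has nonempty interior.

For such an $i$, the indicators of the cells converge almost everywhere, so $c_i^*$ is the centroid of $C_i^*$ and lies in its interior. By convexity and Hausdorff convergence, a fixed ball around $c_i^*$ lies inside $C_i(\bar w^j)$ for all large $j$. No other centroid belongs to this ball. Hence $c_i^*\in K^\circ$ and $c_l^*\ne c_i^*$ for every $l\ne i$.

Applying $\bar B$, we obtain $q$ messages whose new limits are interior and shared with no other message. If $q=n$, the limit is in $U$. If $q<n$, any remaining message supplies a further class. This proves the claim.

Every sequence in $U$ has a subsequence converging in $K^n$, with at least one class. After $n$ applications of the claim, its image under $T^n$ has a subsequence converging in $U$. ∎

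We use two classical facts.

- **Lefschetz theorem for eventually compact maps** [17], [18]. Let $U$ be an open subset of a Euclidean space with finite-dimensional rational cohomology. Let $T:U\to U$ be continuous, and suppose the image of some iterate has compact closure in $U$. If
$$\Lambda(T)=\sum_i(-1)^i\operatorname{tr}\big(T^*\mid H^i(U;\mathbb Q)\big)\ne0,$$
then $T$ has a fixed point.
- **Cohomology of configuration spaces** [19]. For $p\ge2$, the space of $n$ distinct labeled points in $\mathbb R^p$ has Poincaré polynomial $\prod_{j=1}^{n-1}(1+jt^{p-1})$. Its cohomology ring is generated by the pullbacks of the top class of the sphere $S^{p-1}$ under the maps $\bar w\mapsto(w_l-w_m)/|w_l-w_m|$.

**Theorem 3 (Existence for many sources).** Let $1\le k<d$, and assume (S), (B) and
$$\det(-B)>0\quad\text{on }E.\tag{9}$$
For every $n$, there is a nonredundant $n$-message BNE with WQD schemes, $n$ distinct weights, and cells that are convex up to null sets.

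In particular, this holds when $d$ is even, $K=\Delta$, and $B$ is any nonnegative matrix with positive determinant. If $B=I$, condition (9) is unnecessary, and the BNE can be chosen ex ante optimal among all triplets with WQD schemes.

*Proof.* Let $\varepsilon=\operatorname{sign}\det B$. Condition (9) says that $(-1)^r\varepsilon=1$.

Identify $K^\circ$ with $\mathbb R^{r-1}$ by a diffeomorphism. Then $\bar B$ becomes a smooth embedding $g$ whose Jacobian has sign $\varepsilon$. The maps
$$g_s(z)=s\,g(0)+\frac{g(sz)-g(0)}{s},\qquad0<s\le1,$$
are injective and extend continuously at $s=0$ to the derivative of $g$ at the origin. That linear map can be joined through invertible maps to the identity if $\varepsilon=1$, and to a reflection if $\varepsilon=-1$. By Lemma 4, $T$ is homotopic to the map that applies this identity or reflection to each point of a configuration.

If $r=2$, then $\varepsilon=1$ and $U$ has $n!$ contractible components, so $\Lambda(T)=n!$. If $r\ge3$, then $T^*$ multiplies each generator of the cohomology ring by $\varepsilon$. It therefore acts as $\varepsilon^i$ in degree $i(r-2)$, and
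$$\Lambda(T)=\prod_{j=1}^{n-1}\big(1+j\varepsilon(-1)^{r-2}\big)=n!.$$
By Lemma 5 and the Lefschetz theorem, $T$ has a fixed point $\bar w\in U$.

Let type $\theta$ send the smallest $m$ with $\theta\in C_m(\bar w)$, and use the WQD scheme with weight $w_m$ after message $m$. The definition of the cells gives C1. The identity $w_m=\bar B(c_m(\bar w))$ gives C2. The equilibrium is nonredundant by (4).

For $B=I$, apply Lemma 3. Its hypothesis holds because (4) prevents $V$ from being affine on any open set. ∎

The next theorem shows that (9) cannot be replaced by a requirement that the bias be small.

**Theorem 4 (Failure for an odd number of sources).** Let $d\ge3$ be odd and $k=1$. There are independent sources satisfying (S), a prior whose support spans $\mathbb R^d$, and matrices $B$ satisfying (B) arbitrarily close to $I$, with the following property. For every $n$, in any $n$-message BNE that estimates hidden sources by their means, all messages induce the same disclosure rule almost surely.

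*Proof.* Let the $X_i$ be independent and symmetric about zero, with $\mathbf P(|X_i|\le t)=\exp(-t^{-4})$ for $t>0$. Their variance $\kappa$ is finite. The squares are Fréchet variables, so $\max_iw_iX_i^2$ has the same law as $|w|X_1^2$, where $|w|$ is the Euclidean norm. Differentiating $\mathbf E\max_iw_iX_i^2=\kappa|w|$ gives
$$D(w)=\kappa\Big(\mathbf 1-\frac{w}{|w|}\Big).\tag{10}$$

Let $\Theta$ be uniform on a closed ball $K$ in the interior of $\Delta$, centered at $o=\mathbf 1/d$. Since $d-1$ is even, there is a skew-symmetric matrix $J$ with $J\mathbf 1=0$ and $J^2=-I$ on $\mathbf 1^\perp$. Take $B=e^{\alpha J}$ with $\alpha>0$ small. This rotation preserves $K$ and the prior.

Consider an equilibrium as in the statement, with cell probabilities $P_m$ and centroids $c_m$. By C2, its schemes agree almost surely with the WQD schemes of weights $w_m=Bc_m$. For every $s$, rotation invariance gives
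$$\sum_mP_m\frac{c_m\cdot e^{sJ}w_m}{|w_m|}\le\mathbf E\max_m\frac{\Theta\cdot e^{sJ}w_m}{|w_m|}=\mathbf E\max_m\frac{\Theta\cdot w_m}{|w_m|}.$$
By C1 and (10), equality holds at $s=0$. The derivative of the left side therefore vanishes there:
$$0=\sum_mP_m\frac{c_m\cdot Je^{\alpha J}c_m}{|w_m|}=-\sin\alpha\sum_mP_m\frac{|c_m-o|^2}{|w_m|}.$$
Hence $c_m=o$, and so $w_m=o$, for every $m$. ∎

For these same sources and prior, Theorem 3 gives nonredundant equilibria of every size when $\alpha=0$.

## IV. Numerical Example

Take two sources with the distribution used in the proof of Theorem 4, a uniform prior on $[0,1]$, and $n=2$. Let $B=\operatorname{diag}(a,1)$, so that the platform multiplies the importance of the first source by $a>0$. Theorem 3 applies for every such $a$.

By (10), the indifferent type $(t,1-t)$ bisects the angle between the two weight vectors. Conditions C1 and C2 reduce to
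$$2\arctan\frac{t}{1-t}=\arctan\frac{at}{2-t}+\arctan\frac{a(1+t)}{1-t}.$$
For $a=1$, a solution is $t=1/2$, with weights $1/4$ and $3/4$ on the first source. For $a=2$, a solution is $t\approx0.687$, with weights approximately $0.511$ and $0.915$. Types between these two thresholds switch to the low message, offsetting the platform's tilt toward the first source.

## V. Conclusions and Future work

Partition equilibria of every size survive well beyond the common-interest setting of [1]. For two sources with a joint density, finite variances and a full-support prior, a strictly monotone relation between the agents' weights is sufficient. For many sources satisfying (S) and a linear bias satisfying (B), it is sufficient that $\det(-B)>0$, however large the bias.

Several questions remain. Theorem 3 still requires sign symmetry. Theorem 4 uses a rotation and concerns WQD equilibria, so it settles neither diagonal biases for odd $d$ nor equilibria with other estimators. Finally, when the agents are not aligned and (R) fails, we have not excluded that neighboring messages in Theorem 2 give the user the same loss.
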